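\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{A short cavity proof of replica symmetry:\\
the ground state of the Minority Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the solution found by Challet, Marsili and
Zecchina for the minority game with two strategies per agent, linear payoff and
random external information. The stationary state is a ground state of a random
quadratic form. For many agents and above the threshold $\alpha_c=0.3374\ldots$,
its energy, its distribution of strategies and its fraction of frozen agents
take the replica symmetric values. Below $\alpha_c$ its energy is zero with high
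probability. The proof rests on one Cauchy--Schwarz estimate, which splits the
disorder matrix into a cavity term and a reaction term. It treats the binary
disorder directly, with no Gaussian comparison, no universality theorem and no
regularization.
\end{abstract}

Mean-field models with quenched disorder are often much easier to solve than to
solve rigorously. The minority game \cite{CZ}, in which $N$ adaptive agents
react to one of $P$ public signals, is a good example. Challet, Marsili and
Zecchina \cite{CMZ} argued that its stationary state minimizes a quadratic
Hamiltonian. They computed the minimum with replicas and located a phase
transition in $\alpha=P/N$. The dynamics was later analyzed further, again by
the methods of theoretical physics \cite{dyn}.

We know of no rigorous derivation of this solution in print. The minimization is
however a least squares problem on a cube, and for such problems there are two
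established routes. The first applies Gordon's comparison inequality to a
Gaussian version of the problem and to its dual \cite{CGMT}, as was done for the
cube in ref.~\cite{TXH} (see \cite{HL} for a leave-one-out analysis). One then
returns to non-Gaussian disorder by a Lindeberg argument on a regularized
minimum \cite{univ}. The second route builds an approximate minimizer by
iteration, following Bolthausen \cite{Bolt} and Bayati and Montanari \cite{BM}.
For non-Gaussian disorder the work then lies in identifying the Onsager reaction
term along the iteration. This has been done with tree expansions \cite{BLM,JP},
self-avoiding paths \cite{CT} and leave-one-out recursions \cite{BHX}.

In this Letter we show that the reaction term comes from a one-line identity,
Eq.~\eqref{key} below, if cavities are made by \emph{averaging} over an agent or
a state instead of deleting it. The cavity equations then define a contraction
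for $\alpha>\alpha_c$, and its fixed point minimizes the Hamiltonian to leading
order. The plan of checking approximate optimality conditions and then bounding
a restricted singular value is that of ref.~\cite{BM}. The contraction is the
analogue of the convergence found in ref.~\cite{Bolt}. Closest to our identity
is the work of Jones and Pesenti \cite{JP}, who also use Fourier expansion and
obtain a forward and a backtracking term by classifying diagrams. The same
splitting is familiar in free probability as creation plus annihilation
\cite{VDN}. Here no diagrams are needed. Apart from the classical limit
theorems, we quote two textbook estimates: the norm of a random matrix and the
Hanson--Wright inequality. The second is not needed for the energy per agent or
for the value of $\alpha_c$.

We first recall the model. Agent $i$ has two strategies $s=\pm1$. In state
$\mu\in\{1,\dots,P\}$ they prescribe the actions
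$a^\mu_{s,i}=\omega_i^\mu+s\xi_i^\mu$, and these $2NP$ actions are independent
fair signs. A bar denotes the average over $\mu$. For mixed strategies
$m\in[-1,1]^N$ put
\begin{equation}
A^\mu(m)=\sum_i(\omega_i^\mu+\xi_i^\mu m_i),\qquad
H(m)=\overline{A(m)^2},\qquad
\sigma^2(m)=H(m)+\sum_i\overline{\xi_i^2}\,(1-m_i^2).
\label{H}
\end{equation}
Thus $\sigma^2$ is the expected total loss when the agents independently play
strategies with means $m_i$. A \emph{ground state} is a minimizer of $H$ on the
cube, and $H_0$ is the minimum. Agent $i$ is \emph{frozen} if $m_i=\pm1$.

At each time $t$ a state $\mu(t)$ is drawn uniformly, and agent $i$
independently draws $s_i(t)=\pm1$ with mean $\tanh x_i(t)$. Here $x_i$ is
$\Gamma/2$ times the difference of her two scores, with $\Gamma>0$. The learning
rule, and the continuum dynamics which replaces it in ref.~\cite{CMZ}, are
\begin{align}
x_i(t+1)&=x_i(t)-\frac{\Gamma}{P}\,\xi_i^{\mu(t)}A^{\mu(t)}(s(t)),
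\label{disc}\\
\frac{dm_i}{d\tau}&=-\Gamma(1-m_i^2)\frac{\partial H}{\partial m_i},
\qquad m(0)\in(-1,1)^N.
\label{cont}
\end{align}

To write the replica symmetric solution, let $Z$ be a standard normal variable.
For $z>0$ put
\[
f(x)=\max\{-1,\min\{1,x/z\}\},\qquad p=\Prob(|Z|<z),\qquad Q=\E f(Z)^2 .
\]
The function $z^2(1+Q)=z^2+\E\min(Z^2,z^2)$ increases from $0$ to $\infty$. So
each $\alpha>0$ determines $z$ and $\rho$ through
\begin{equation}
\alpha=z^2(1+Q),\qquad \rho=\frac{\alpha-p}{z}=z-\E(|Z|-z)_+ .
\label{RS}
\end{equation}
The last equality follows from $p=z\,\E[Zf(Z)]$, which is Gaussian integration
by parts. Hence $\rho$ is continuous and strictly increasing in $\alpha$, and it
has a single zero. This lies at $z=0.436\ldots$, that is at
$\alpha_c=0.3374\ldots$. We write ``w.h.p.'' for ``with probability tending to
one''. The result to be proved is the following \cite{note}.

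\medskip\noindent
\textbf{Theorem.} {\itshape
{\rm(i)} For all $N$, $P$, $\Gamma>0$ and all strategies, the solution of
Eq.~\eqref{cont} converges to a ground state. Under Eq.~\eqref{disc}, the
distance from the time average $t^{-1}\sum_{t'<t}s(t')$ to the set of ground
states tends to zero almost surely.

{\rm(ii)} Let $N\to\infty$ with $P/N\to\alpha\in(\alpha_c,\infty)$. W.h.p.\ the
ground state $m^*$ is unique and is not a Nash equilibrium. In probability,
\begin{equation}
\frac{H_0}{N}\to\frac{\rho^2}{2\alpha}
=\frac{1+Q}{2}\Big(1-\frac p\alpha\Big)^2,\qquad
\frac{\sigma^2(m^*)}{N}\to\frac{\rho^2}{2\alpha}+\frac{1-Q}{2},
\label{energy}
\end{equation}
the fraction of frozen agents tends to $1-p$, and the empirical distribution of
the $m_i^*$ tends weakly to the law of $f(Z)$,
\begin{equation}
\mathcal P(m)=\frac{1-p}{2}\,[\delta(m-1)+\delta(m+1)]
+\frac{z}{\sqrt{2\pi}}\,e^{-(zm)^2/2}\,\mathbf 1_{|m|<1}.
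\label{law}
\end{equation}

{\rm(iii)} If $P/N\to\alpha\in(0,\alpha_c]$, then $H_0/N\to0$ in probability. If
moreover $\alpha<\alpha_c$, then w.h.p.\ $H_0=0$, the set of ground states has
dimension at least $N-P$, and no limit of Eq.~\eqref{cont} has a frozen agent.}
\medskip

We begin with the dynamics, where the arguments are standard. Let $m^*$ be any
ground state. A solution of Eq.~\eqref{cont} stays in the open cube, since
$\tanh^{-1}m_i$ has bounded derivative. As usual for replicator equations
\cite{Wei}, consider the relative entropy
\[
D=\sum_{i,\pm}\frac{1\pm m_i^*}{2}\log\frac{1\pm m_i^*}{1\pm m_i}\ge0,
\qquad
\frac{dD}{d\tau}=-\Gamma\,\nabla H(m)\cdot(m-m^*)\le-\Gamma\,(H(m)-H_0),
\]
where the inequality is convexity of $H$. Since $H$ does not increase along the
flow, $H(m(\tau))\to H_0$. Now choose $m^*$ to be a limit point of the
trajectory. Then $D$ is nonincreasing and tends to zero along a subsequence, so
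$m(\tau)\to m^*$.

Equation \eqref{disc} is a noisy Frank--Wolfe iteration \cite{FW}. Let
$n(t)=t^{-1}\sum_{t'<t}\tanh x(t')$. Since $\nabla H$ is affine, the strong law
for bounded martingale differences shows that almost surely the time average of
$s$ is $n(t)+o(1)$ and $x(t)/t=-\frac{\Gamma}{2P}\nabla H(n(t))+o(1)$. Since
$x_i(\tanh x_i-m_i^*)\ge-1$, it follows that
$\nabla H(n)\cdot(\tanh x-m^*)\le o(1)$. Convexity gives
$\nabla H(n)\cdot(m^*-n)\le-e_t$, where $e_t=H(n(t))-H_0$. The increment of $n$
is $(\tanh x-n)/(t+1)$, so adding the two bounds gives
$(t+1)e_{t+1}\le te_t+o(1)$. Hence $e_t\to0$, and (i) is proved.

We turn to the ground state. On both $\R^N$ and $\R^P$ we use
$\ip{v,w}=N^{-1}\sum_kv_kw_k$ and $|v|^2=\ip{v,v}$. For a random vector, by which
we mean a function of the disorder given for each $N$, put
\[
\|v\|^2=\E|v|^2,\qquad [v]=\limsup_{N\to\infty}\|v\|,\qquad
v\simeq w\ \text{ if }\ [v-w]=0 .
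\]
Scalar functions act on vectors entry by entry. Let
$X_{\mu i}=\sqrt{2/N}\,\xi_i^\mu$ and $Y_{\mu i}=\sqrt{2/N}\,\omega_i^\mu$. These
have mean zero and variance $1/N$, and $X_{\mu i}Y_{\mu i}=0$. With
$y_\mu=\sum_iY_{\mu i}$ we have
\[
\frac{H(m)}{N}=\frac{N}{2P}\,|u(m)|^2,\qquad u(m)=y+Xm .
\]
Each of $X$ and $Y$ has independent centered entries bounded by $\sqrt{2/N}$.
Their operator norms are therefore at most a constant $L=L(\alpha)$, except with
probability $O(e^{-N})$ \cite[Theorem 4.4.5]{Ver}. In particular
$[Xw]\le L[w]$ whenever the entries of $w$ are bounded by a power of $N$, and
likewise for $X^\T$.

Let $\E_i$ be the average over the actions of agent $i$, and $\E^\mu$ the average
over all actions in state $\mu$, the rest of the disorder being fixed. We define
two \emph{cavity operators} and record their adjoints for the scalar product
$\E\ip{\cdot,\cdot}$:
\begin{align*}
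(Gw)_\mu&=\sum_iX_{\mu i}\,\E^\mu w_i, &
(G^*v)_i&=\sum_\mu\E^\mu[X_{\mu i}v_\mu],\\
(Kv)_i&=\sum_\mu X_{\mu i}\,\E_iv_\mu, &
(K^*w)_\mu&=\sum_i\E_i[X_{\mu i}w_i].
\end{align*}
In each sum on the left, the coefficients are independent of all the entries of
$X$ that appear. Hence $\|Gw\|^2\le(P/N)\|w\|^2$ and $\|Kv\|\le\|v\|$.

Every random vector has an orthogonal expansion in multilinear monomials of the
signs $a^\mu_{s,i}$ \cite{OD}. The operator $1-\E_i$ keeps the monomials which
involve agent $i$, and similarly for $1-\E^\mu$. A monomial of degree $d$
involves at most $d$ agents and at most $d$ states. So for $v$ of degree at most
$d$,
\begin{equation}
\sum_i\|v-\E_iv\|^2\le d\|v\|^2,\qquad \sum_\mu\|v-\E^\mu v\|^2\le d\|v\|^2 .
\label{infl}
\end{equation}
For $w\in\R^N$ of degree at most $d$, each monomial occurs in at most $d$ of the
terms $w_i-\E_iw_i$. By Cauchy--Schwarz, their average has mean square at most
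$d\|w\|^2/N$.

Call $v$ \emph{tame} if $[v]<\infty$ and $[v-v^{\le d}]\to0$ as $d\to\infty$,
where $v^{\le d}$ is the truncation of $v$ at degree $d$. By approximation, tame
vectors satisfy
\begin{equation}
\frac1N\sum_i\|v-\E_iv\|^2\to0,\qquad
\frac1N\sum_i(w_i-\E_iw_i)\to0\ \text{ in }L^2,
\label{lln}
\end{equation}
and the same holds with states in place of agents.

Tameness is preserved by linear combinations and by limits in $[\,\cdot\,]$. It
is preserved by $G$ and $K$, which are bounded and raise the degree by at most
one. It is also preserved by Lipschitz functions. To see this, let $I(v)$ be the
sum of $\frac14\|v-v'\|^2$ over the $2NP$ vectors $v'$ obtained by flipping one
sign of the disorder. Then $I(v)=\sum_kk\|v^{=k}\|^2$, where $v^{=k}$ is the part
of degree $k$. If $v$ has degree at most $d$ and $\varphi$ is 1-Lipschitz, then
$I(\varphi(v))\le I(v)\le d\|v\|^2$. So the part of $\varphi(v)$ above degree
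$d'$ has squared norm at most $d\|v\|^2/d'$, and the general case follows by
approximation.

The central step is this: \emph{for tame $v\in\R^P$ and $w\in\R^N$ with entries
bounded by a power of $N$,}
\begin{equation}
Xw\simeq Gw+K^*w,\qquad X^\T v\simeq Kv+G^*v .
\label{split}
\end{equation}
Indeed, let $R=X-G-K^*$. For any $v$ and $w$ we have exactly
\begin{equation}
\E\ip{v,Rw}=\frac1N\sum_{\mu,i}
\E\big[X_{\mu i}\,(v_\mu-\E_iv_\mu)\,(w_i-\E^\mu w_i)\big].
\label{key}
\end{equation}
Three terms of the product give $X$, $-G$ and $-K^*$. The fourth vanishes,
because neither $\E_iv_\mu$ nor $\E^\mu w_i$ depends on the actions of agent $i$
in state $\mu$. If $v$ and $w$ have degree at most $d$, Cauchy--Schwarz and
Eq.~\eqref{infl} bound the right side by $d\sqrt{2/N}\,\|v\|\|w\|$. Now $R$ and
$R^*$ raise the degree by at most one. Taking $v=Rw$, or $w=R^*v$, proves
Eq.~\eqref{split} for vectors of bounded degree. The truncations of a tame
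vector have entries bounded by a power of $N$, since they contain polynomially
many monomials. The norm bounds on $X$, $G$ and $K$ therefore extend the result
to the tame case.

We can now solve the cavity equations. Assume $\alpha>\alpha_c$, that is
$p<\alpha$. Let $\mathcal M$ be the set of tame $m\in[-1,1]^N$ with $|m|^2\to Q$
in probability. It contains the vector with all entries $\sqrt Q$. For
$m\in\mathcal M$ define the tame vectors
\begin{equation}
g=\frac z\alpha\,(y+Gm),\qquad h=-Kg,\qquad \Phi(m)=f(h).
\label{cav}
\end{equation}
We claim that \emph{the empirical distribution of $h$ tends in probability to
the standard normal law, so that $\Phi$ maps $\mathcal M$ into itself, and that}
\begin{equation}
[\Phi(m)-\Phi(m')]^2\le\frac p\alpha\,[m-m']^2\qquad(m,m'\in\mathcal M).
\label{contr}
\end{equation}

Under $\E^\mu$, the entry $g_\mu$ is a sum of $N$ independent centered terms of
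size $O(N^{-1/2})$. Each moment of $g_\mu$ is thus bounded uniformly in $\mu$ and
$N$, and
\begin{equation}
\E^\mu g_\mu^2=(z/\alpha)^2\,(1+|\E^\mu m|^2).
\label{var}
\end{equation}
The vector $g^2$ is tame, being the limit of $\min(g^2,M)$ as $M\to\infty$. So
Eq.~\eqref{lln} gives $|g|^2\to\alpha(z/\alpha)^2(1+Q)=1$ in probability.

Now pick the agent $i$ uniformly at random and put $\gamma=\E_ig$. In
probability, $|\gamma|\to1$ by Eq.~\eqref{lln}, and
$N^{-1/2}\max_\mu|\gamma_\mu|\to0$ because $\E\sum_\mu\gamma_\mu^4=O(N)$. Under
$\E_i$, the field $h_i=-\sum_\mu X_{\mu i}\gamma_\mu$ is therefore a sum of
independent, uniformly small terms with total variance $|\gamma|^2$. By the
central limit theorem its conditional law tends in probability to that of $Z$.
Applying Eq.~\eqref{lln} to $\varphi(h)$, for bounded Lipschitz $\varphi$, proves
the first claim.

For the second, let $Z,Z'$ be jointly Gaussian standard variables with
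correlation $q$, and let $f_k$ be the coefficients of $f$ in the orthonormal
Hermite basis. Since $\sum_kkf_k^2=\E f'(Z)^2=p/z^2$,
\[
\E(f(Z)-f(Z'))^2=2\sum_kf_k^2(1-q^k)\le2(1-q)\sum_kkf_k^2
=\frac p{z^2}\,\E(Z-Z')^2 .
\]
Let $g',h',\gamma'$ be built from $m'$. The central limit theorem applies equally
to the pair $(h_i,h_i')$, whose conditional covariance is the Gram matrix of
$\gamma,\gamma'$. Hence
$\E_i(f(h_i)-f(h_i'))^2\le pz^{-2}|\gamma-\gamma'|^2+\epsilon$, where
$0\le\epsilon\le4$ and $\epsilon\to0$ in probability. Taking expectations gives
$[\Phi(m)-\Phi(m')]^2\le pz^{-2}[g-g']^2$. The bound on $G$ gives
$[g-g']^2\le(z^2/\alpha)[m-m']^2$, and Eq.~\eqref{contr} follows.

Consequently \emph{some $m\in\mathcal M$ satisfies $m\simeq\Phi(m)$.} Indeed,
iterates $m^{(t)}$ of $\Phi$ satisfy
$[m^{(t+1)}-m^{(t)}]\le2(p/\alpha)^{t/2}$. Let $t_N\to\infty$ so slowly that, at
size $N$, we have $\|m^{(t+1)}-m^{(t)}\|\le3(p/\alpha)^{t/2}$ for all $t<t_N$.
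Put $m=m^{(t_N)}$. Then $[m-m^{(t)}]\to0$ as $t\to\infty$, so $m\in\mathcal M$,
and $m\simeq\Phi(m)$ by Eq.~\eqref{contr}.

Fix this $m$, with its $g$ and $h$, and put $\hat m=f(h)\simeq m$. \emph{The two
reaction terms in Eq.~\eqref{split} are}
\begin{equation}
G^*g\simeq z\,\hat m,\qquad K^*\hat m\simeq-\frac pz\,g .
\label{react}
\end{equation}
The first follows from Eq.~\eqref{lln} and the exact formula
$G^*g=\frac{z}{\alpha N}\sum_\mu\E^\mu m$. For the second we use Stein's
zero-bias identity \cite{GR}. For Lipschitz $\psi$, $a=\sqrt{2/N}$ and $U$
uniform on $[-a,a]$, it reads
\[
\E[X_{\mu i}\psi(X_{\mu i})]=\frac a4\,(\psi(a)-\psi(-a))=\frac1N\,\E\psi'(U).
\]
It gives
\[
(K^*\hat m)_\mu=-\frac1{zN}\sum_ip_{\mu i}\,\E_ig_\mu ,
\]
where $p_{\mu i}$ is the probability under $\E_i$ that $|h_i|<z$ after $X_{\mu i}$
is replaced by an independent $U$. The replacement moves $h_i$ by at most
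$2a\max_\nu|\gamma_\nu|$. So for a random agent
$\epsilon_i=\max_\mu|p_{\mu i}-p|$ tends to zero in probability. Replacing every
$p_{\mu i}$ by $p$ makes an error of squared norm at most
$z^{-2}\E[\epsilon_i^2|\gamma|^2]$. This tends to zero, because $\epsilon_i\le1$
and $\E|\gamma|^4=O(1)$. Finally $N^{-1}\sum_i\E_ig\simeq g$ by
Eq.~\eqref{lln}, which proves Eq.~\eqref{react}.

The energy can now be read off. With $\hat u=u(\hat m)$, Eqs.~\eqref{split},
\eqref{cav} and \eqref{react} give
\begin{equation}
\hat u\simeq\frac\alpha z\,g-\frac pz\,g=\rho\,g,\qquad
X^\T\hat u\simeq-\rho\,(h-z\hat m).
\label{KKT}
\end{equation}
These are the optimality conditions on the cube. The entry $h_i-z\hat m_i$ has
modulus $(|h_i|-z)_+$, and where it is nonzero $\hat m_i$ equals its sign. Thus
$\ip{h-z\hat m,m'-\hat m}\le0$ for every $m'$ in the cube. Let $m^*$ be a ground
state and $u^*=u(m^*)$. Since $\rho>0$,
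\[
0\ge|u^*|^2-|\hat u|^2=|u^*-\hat u|^2+2\ip{X^\T\hat u,m^*-\hat m}
\ge|u^*-\hat u|^2-o(1).
\]
Therefore, in probability,
\begin{equation}
|u^*-\hat u|\to0,\qquad |u^*|\to\rho ,
\label{res}
\end{equation}
which is the first limit in Eq.~\eqref{energy}. Adding states cannot decrease
$\min|u|$, and $\rho\to0$ as $\alpha\downarrow\alpha_c$. Hence $H_0/N\to0$ for
$\alpha\le\alpha_c$. This establishes the replica symmetric energy for every
$\alpha>0$, and with it the transition.

To describe the ground states themselves we must control the flat directions of
$H$. One estimate serves on both sides of the transition. \emph{For each
$\eta>0$ there is $\kappa>0$ with the following property. Let $B$ be a fixed set
of at most $\kappa N$ agents. Let $\mathcal W$ be a family of at most
$e^{\kappa N}$ subspaces of $\R^P$, of codimension at least $\eta N$, determined
by the agents outside $B$. Then w.h.p.}
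\begin{equation}
\mathrm{dist}(Xv,W)^2\ge\frac\eta2\,|v|^2\qquad
\text{\emph{for all $W\in\mathcal W$ and all $v$ supported on $B$.}}
\label{block}
\end{equation}
\emph{The same holds for $X^\T$, with agents and states exchanged.}

We use the Hanson--Wright inequality \cite[Theorem 6.2.1]{Ver} in the following
form. Let $\zeta\in\R^n$ have independent centered entries of variance one, with
$\E e^{t\zeta_k}\le e^{t^2}$ for all $t$. For an orthogonal projection $\Pi$,
\[
\Prob\big(|\zeta^\T\Pi\zeta-\mathrm{rank}\,\Pi|>s\big)\le2e^{-c\min(s^2/n,\,s)},
\]
with an absolute constant $c>0$. Condition on the agents outside $B$, let $\Pi$
project on $W^\perp$, and take $\zeta=Xv$ with $|v|=1$. The quadratic form
$|\Pi Xv|^2-N^{-1}(\mathrm{rank}\,\Pi)|v|^2$ then exceeds $\eta/4$ in modulus with
probability at most $2e^{-c'N}$, where $c'=c'(\eta,\alpha)>0$. The unit sphere of
$\R^B$ has a $\frac14$-net of at most $9^{\kappa N}$ points, and the maximum
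modulus of a quadratic form on the sphere is at most twice that on the net. A
union bound proves Eq.~\eqref{block} with $\kappa=c'/4$. The proof for $X^\T$ is
identical.

Let $\alpha>\alpha_c$ and $F=X^\T u^*$. Optimality of $m^*$ means that
$m_i^*=-\mathrm{sign}\,F_i$ whenever $F_i\ne0$. By Eqs.~\eqref{KKT} and
\eqref{res}, the empirical law of the $|F_i|$ tends to that of $\rho(|Z|-z)_+$,
which has mass $p<\alpha$ at zero. We may thus fix $\delta,\eta>0$ such that
w.h.p.\ at most $P-2\eta N$ agents have $|F_i|\le3\delta$. We show that $X$ is
bounded below on vectors supported on $S=\{i:|F_i|\le\delta\}$.

Divide the agents into $k$ fixed blocks of size at most $2N/k$, with $k$ a large
constant. For a block $B$, let $u^B$ be the point of least norm in the convex
set $C=\{\sum_{i\notin B}(Y_i+m_iX_i):|m_i|\le1\}$, where $X_i,Y_i$ are columns.
The vector $u^*$ is the point of least norm in $b+C$, where
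$b=\sum_{i\in B}(Y_i+m_i^*X_i)$. That point is a 1-Lipschitz function of $b$,
because the identity minus the projection on $C$ is 1-Lipschitz. Hence w.h.p.\
$|u^B-u^*|\le|b|\le2L\sqrt{2/k}$. Put
\[
S_B=\{j\notin B:|(X^\T u^B)_j|\le2\delta\},\qquad
J=\{j\notin B:|(X^\T u^B)_j-F_j|>\delta\}.
\]
By Chebyshev's inequality $J$ has at most $\theta N$ elements, where
$\theta=8L^4/(k\delta^2)$. The set $S_B\cup J$ contains $S\setminus B$, and it has
at most $P-\eta N$ elements once $\theta\le\eta$.

Let $\mathcal W$ consist of the spans of the columns $X_j$, $j\in S_B\cup J'$, for
all $J'\subset B^c$ with $\#J'\le\theta N$ and $\#(S_B\cup J')\le P-\eta N$. This
family is determined by the agents outside $B$. For $k$ large it has at most
$e^{\kappa N}$ members, and $2/k\le\kappa$. Write $v_B$ for the restriction of $v$
to $B$. Equation \eqref{block} with $J'=J$ gives $|Xv|^2\ge\frac\eta2|v_B|^2$ for
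every $v$ supported on $S$. Summing over the blocks, we get w.h.p.\
$|Xv|^2\ge\frac{\eta}{2k}|v|^2$ for all such $v$.

Now let $m'$ be any point of the cube and $v=m'-m^*$. Since $2|v_i|\ge v_i^2$,
\[
|u(m')|^2-|u^*|^2=|Xv|^2+2\ip{F,v}\ge|Xv|^2+\delta\,|v_{S^c}|^2,
\qquad
|v_S|\le\sqrt{2k/\eta}\,\big(|Xv|+L|v_{S^c}|\big).
\]
So there is a constant $C_\alpha$ such that w.h.p.
\begin{equation}
|m'-m^*|^2\le C_\alpha\big(|u(m')|^2-|u^*|^2\big)\qquad
\text{for all }m'\in[-1,1]^N .
\label{growth}
\end{equation}
In particular the ground state is unique. Taking $m'=\hat m=f(h)$ gives
$|m^*-f(h)|\to0$, which proves Eq.~\eqref{law}. The limit of $\sigma^2$ follows
from Eq.~\eqref{H}, since each $\overline{\xi_i^2}$ has mean $1/2$ and variance
$1/(4P)$. The frozen fraction is at most $1-p+o(1)$ by Eq.~\eqref{law}, as
$\{\pm1\}$ is closed. It is at least $1-p+o(1)$ because every agent with
$F_i\ne0$ is frozen.

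Below the transition it suffices to find, w.h.p., a zero of $H$ in the open
cube. Near such a zero $H$ vanishes along $\ker X$, which has dimension at least
$N-P$. Using this zero as $m^*$ in $D$ shows that each solution of
Eq.~\eqref{cont} stays away from the boundary.

Let then $\alpha<\alpha_c$. If $y$ is replaced by $\lambda y$, the only change in
the computation of the energy is that $1$ becomes $\lambda^2$ in
Eq.~\eqref{var}. Equation \eqref{RS} becomes $\alpha=z^2(\lambda^2+Q)$ and
$\rho=\lambda^2z-\E(|Z|-z)_+$. The threshold is continuous in $\lambda$, so it
still exceeds $\alpha$ for some $\lambda>1$. Dividing by $\lambda$, we obtain
$m'\in[-1/\lambda,1/\lambda]^N$ with $|u(m')|\to0$ in probability.

To remove this small residual we use an inequality of Kashin type
\cite{LPRTV}: for some $c_0>0$, w.h.p.
\begin{equation}
\frac1N\sum_i|(X^\T v)_i|\ge c_0|v|\qquad\text{for all }v\in\R^P .
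\label{kashin}
\end{equation}
It follows from Eq.~\eqref{block} for $X^\T$, with $\eta=(1-\alpha)/2$. Divide the
states into a constant number $k$ of blocks $B$ of size at most $\kappa N$. Let
$\mathcal W$ consist of the spaces spanned by the rows of $X$ outside $B$ and by
$\lceil\theta N\rceil$ coordinate vectors, with $\theta>0$ small. Given $v$, let
$J$ index the $\lceil\theta N\rceil$ entries of $X^\T v$ of largest modulus. Then
$|(X^\T v)_{J^c}|^2\ge\frac\eta2|v_B|^2$ for every block. So each entry indexed by
$J$ has modulus at least $\sqrt{\eta/2k}\,|v|$, which gives Eq.~\eqref{kashin}.

Fix $r\in(1/\lambda,1)$, let $m''$ minimize $H$ on $[-r,r]^N$, and put
$v=u(m'')$. Wherever $(X^\T v)_i\neq0$ we have
$m_i''=-r\,\mathrm{sign}(X^\T v)_i$. Therefore
\[
|v|\,|u(m')|\ge\ip{v,u(m')-v}=\ip{X^\T v,m'-m''}\ge(r-1/\lambda)\,c_0|v| .
\]
Since $|u(m')|\to0$, w.h.p.\ $v=0$. This proves (iii).

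It remains to compare the stationary state with a Nash equilibrium. The expected
value of the payoff $-a^\mu_{s_i,i}A^\mu(s)$ of agent $i$ is affine in $m_i$, with
slope $-\frac12\partial H/\partial m_i+\overline{\xi_i^2}\,m_i$. At a ground state
the first term vanishes for every agent who is not frozen. For $\alpha>\alpha_c$,
Eq.~\eqref{law} shows that w.h.p.\ some agent has $0<|m_i^*|<1$ and
$\overline{\xi_i^2}>0$. She gains by switching to the pure strategy
$\mathrm{sign}\,m_i^*$. This completes the proof of the theorem.

In summary, the replica symmetric ground state of the minority game follows from
the identity \eqref{key}, the central limit theorem and convexity, together with
one net argument for the flat directions. The single inequality $p<\alpha$ makes
the cavity map contract, the energy positive and the ground state unique. We
have not treated the replica symmetry breaking of the Nash equilibria or the
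case of endogenous information, whose analysis ref.~\cite{CMZ} leaves to other
work, nor the free energy at positive temperature, which serves there as a
device for reaching the ground state.

\begin{thebibliography}{99}
\bibitem{note} In the notation of ref.~\cite{CMZ}, the saddle point at
$\beta\to\infty$ has $\chi=\alpha p/(\alpha-p)$ and
$F_{ID}=(1+Q)/[2(1+\chi/\alpha)^2]$, which is the energy in Eq.~\eqref{energy}.
The quantity $\phi(z)$ of that paper is the weight $(1-p)/2$ of each atom in
Eq.~\eqref{law}. This dictionary is not used in the proof.
\end{thebibliography}

\end{document}
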